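# How tiny can tiny data be? Coresets for subspace approximation beyond squared distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, Schmidt and Sohler showed that $O(j/\varepsilon)$ points and an additive constant suffice to approximate the sum of squared distances from a point set to every $j$-dimensional subspace. For other powers $p$ of the distance, the best known size is $\tilde O(\varepsilon^{-2})$. We study how far the linear dependence on $1/\varepsilon$ extends. Throughout, $j$ and $p\ge1$ are fixed and the dimension of the input is unrestricted. A coreset may use arbitrary points, nonnegative weights and a nonnegative additive constant.

For sums of distances ($p=1$) and $j\ge4$, we prove that the optimal size lies between $\varepsilon^{-2+4/(j+2)+o(1)}$ and $\tilde O(\varepsilon^{-2+4/(j+3)})$. For $p=1$ and $j\le3$, and for the geometric median, it is $\tilde\Theta(\varepsilon^{-4/3})$.

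For every $p\ne2$, the exponent of $1/\varepsilon$ is at least $4/3$ and strictly less than $2$. It equals $4/3$ if $p$ is even or $j\le2p+1$. If $p$ is not even, it is $2-\Theta(1/j)$.

## 1 Introduction

**Coresets with new points.** The coreset for subspace queries in [7] consists of scaled singular vectors, which need not be input points. This freedom gives size $O(j/\varepsilon)$, below the $1/\varepsilon^2$ that sampling requires.

**Other powers.** Sums of distances are more robust to outliers than sums of squares, but they have no singular value decomposition. It is natural to ask whether new points still help. We show that they always save a power of $1/\varepsilon$, and that for $p\ne2$ they never give size close to $1/\varepsilon$.

**Techniques.** Both lower bounds exploit nonnegative weights. Suppose that a short combination of queries is a nonnegative function that nearly vanishes on the input. Then it must be small on most of the coreset, which restricts where new points can lie. Further queries detect that input points are missing.

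For the upper bound, we discard points by a discrepancy argument and move other points to cancel the first-order error. The analysis uses a range decomposition for neighborhoods of subspaces whose size does not depend on the ambient dimension.

## 2 Related work

**Subspace approximation.** Sohler and Woodruff [15] gave the first strong coresets of dimension-independent size for $p\ne2$. Improving on Woodruff and Yasuda [18], Lin, Mirrokni and Woodruff [11] obtained $\tilde O(j^{\max\{1,p/2\}}\varepsilon^{-2})$ input rows. For $p$ not even, the exponent $2$ is necessary once $j$ grows like $\log(1/\varepsilon)$ [10].

**Low dimension.** For fixed $j$, the closest earlier lower bounds concern hyperplanes in $\mathbb R^{j+1}$. For $p=1$ this is the approximation of zonoids by zonotopes, where the exponent is $2-6/(j+3)$ [4, 12]. For $p$ not even, Li, Lin and Woodruff [9] proved a lower bound in bits with exponent $2j/(j+2p+1)$. Our lower bounds have larger exponents for every $j$ and every such $p$.

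**Geometric median.** Known sizes are $\tilde O(\varepsilon^{-2})$ [6], $\tilde O(\sqrt d/\varepsilon)$ [8], and $\tilde\Theta(\varepsilon^{-d/(d+1)})$ for fixed $d$ [1]. The $\Omega(k/\varepsilon^2)$ lower bound of [5] for $k$-median uses at least two centers, so it is consistent with our result for one center.

**Borrowed ideas.** Combining Banaszczyk's theorem with a factorization of the query matrix follows Phillips and Tai [13]. Describing a point by a projection and the length of the residual follows [7, 15]. Lemma 7.3 is in the spirit of [14], Lemma 7.4 plays the role of the partitions in [12], and the perceptron covering in Section 8 follows [19]. Standard basis vectors are a familiar hard instance [5].

## 3 Background and Notation

Constants may depend on $j$ and $p$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ or $\log(1/\varepsilon)$. A $j$-subspace is a linear subspace of dimension $j$, and $P_L$ is the orthogonal projection onto $L$. We write $\mu[f]=\int f\,d\mu$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. The letter $g$ denotes a standard Gaussian vector.

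For a matrix $A$ with rows $a_i$, let $\operatorname{cost}(A,L)=\sum_i\operatorname{dist}(a_i,L)^p$.

**Definition 1.** *An $\varepsilon$-coreset of size $m$ for an $n\times d$ matrix $A$ is an $m\times d$ matrix $\tilde A$ with a number $c\ge0$ such that, for every $j$-subspace $L$,*
$$|\operatorname{cost}(\tilde A,L)+c-\operatorname{cost}(A,L)|\le\varepsilon\operatorname{cost}(A,L).$$
*Let $\operatorname{size}_{j,p}(\varepsilon)$ be the least size that suffices for all $n$, $d$ and $A$.*

Nonnegative weights can be absorbed by scaling the rows of $\tilde A$.

**Two norms.** Let $E$ be a matrix with $n$ rows and any set of columns. Then $\gamma_2(E)$ is the least $\gamma$ such that $E_{iq}=\langle\Lambda_i,\psi_q\rangle$ for vectors with $\|\Lambda_i\|\le1$ and $\|\psi_q\|\le\gamma$. These vectors can be taken in $\mathbb R^n$. The *width* of $E$ is $\mathbb E\sup_q|\langle g,E_{*q}\rangle|$, and every column has length $O(\text{width})$.

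Neither norm increases when rows are multiplied by numbers in $[-1,1]$. The norm $\gamma_2$ is submultiplicative under entrywise products.

**Tools.** We use John's theorem, the Sudakov–Fernique and bounded differences inequalities [3, 17], and the following facts.

- **(T1)** Given vectors $w_i$ of length $O(1)$ and $O(1)$ seminorms $N_l$, there are signs $s_i$ with $N_l(\sum_i s_iw_i)=O(\mathbb EN_l(g))$ for all $l$. This is Banaszczyk's theorem [2] combined with Markov's inequality.
- **(T2)** For $n\times n$ matrices $B_i$ and independent standard Gaussians or signs $g_i$, we have $\mathbb E\|\sum g_iB_i\|=\tilde O(\sqrt v)$, where $v=\max\{\|\sum B_iB_i^T\|,\|\sum B_i^TB_i\|\}$ [16].
- **(T3)** If $f_1,\dots,f_N$ are $\lambda$-Lipschitz, then $\mathbb E\max_l f_l(g)\le\max_l\mathbb Ef_l(g)+\lambda\sqrt{2\ln N}$ [3].

**Lemma 3.1.** *Let $r\in\{1,4\}$ and let $R\ge r$ be an integer. There are finitely many $s_l\in[-\frac12,\frac12]$ and reals $c_l$ with $\sum|c_l|=O(R^{2r})$ such that every series $\Phi(s)=\sum_k\phi_ks^k$ with $|\phi_k|\le K$ satisfies*
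$$\Big|\phi_r-\sum_lc_l\Phi(s_l)\Big|=O(KR^{2r}2^{-R}).$$

*Proof.* Consider polynomials of degree at most $R$ with the maximum norm on $[-\frac12,\frac12]$. By Markov's polynomial inequality, the $r$th coefficient is a functional of norm $O(R^{2r})$. By duality, it is a combination of point evaluations with this total weight. The terms of $\Phi$ beyond degree $R$ sum to at most $K2^{-R}$ in absolute value on the interval. □

## 4 Our results

**Theorem 4.1.** *Let $j\ge2$, let $p\ge1$ not be an even integer, and put $\bar p=\min\{p,2\}$. Then $\operatorname{size}_{j,p}(\varepsilon)\ge\varepsilon^{-\alpha_-+o(1)}$ as $\varepsilon\to0$, where*
$$\alpha_-=2-\frac{2(1+\bar p)}{2+\bar p}\cdot\frac{2p+1}{j+2p}.$$

**Theorem 4.2.** *For all $j\ge1$ and $p\ge1$ with $p\ne2$, we have $\operatorname{size}_{j,p}(\varepsilon)=\tilde\Omega(\varepsilon^{-4/3})$.*

**Theorem 4.3.** *For all $j\ge1$ and $p\ge1$, we have $\operatorname{size}_{j,p}(\varepsilon)=\tilde O(\varepsilon^{-\alpha_+})$, even with $c=0$. Here $\alpha_+=4/3$ if $p$ is even or $j\le2p+1$. Otherwise,*
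$$\alpha_+=2-\frac43\cdot\frac{2p+1}{j+2p+1}.$$

**Sums of distances.** For $p=1$, the exponents of $1/\varepsilon$ compare as follows.

| | $j\le3$ | $j\ge4$ |
|---|---|---|
| Dimension $j+1$ [4, 12] | $2-6/(j+3)$ | $2-6/(j+3)$ |
| Our lower bound | $4/3$ | $2-4/(j+2)$ |
| Our upper bound | $4/3$ | $2-4/(j+3)$ |
| Previous upper bound [11] | $2$ | $2$ |

**Corollary 4.1.** *In unrestricted dimension, $\tilde\Theta(\varepsilon^{-4/3})$ nonnegatively weighted points are necessary and sufficient to approximate $\sum_i\|a_i-o\|$ within a factor $1\pm\varepsilon$ for all centers $o$. This holds with or without a nonnegative additive constant.*

**What remains open.** We do not determine the exact exponent when $p$ is not even and $j>2p+1$. The upper bounds are existence statements, and we make no claim about running time.

## 5 A Lower Bound from Grids

We prove Theorem 4.1. The input places a copy of the standard basis at every point of a grid. Cheap queries force the coreset to stay near the basis vectors. Expensive queries then reveal the mean of a typical copy.

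**The instance.** Fix $\gamma>0$, on which constants may now depend. For a large integer $q$, put
$$S=q^\gamma,\qquad m=\lceil q^{(j+2p)/(1+\bar p)}\rceil,\qquad n=mq^{j-1},\qquad\varepsilon=m^{-1-\bar p/2}S^{-p-1}.$$
Fix an even constant $k>p$ with $S^k\ge n^2/\varepsilon$. Let $\mathcal G=\{S,2S,\dots,qS\}^{j-1}$ and $\Lambda=\varepsilon^{-2}$. The rows of $A$ are $(\Lambda,\Lambda a,e_i)$ for $a\in\mathcal G$ and $i\in[m]$, padded with $n+2$ zero columns.

We show that every $\varepsilon$-coreset has more than $n/2$ rows. As $n\ge\varepsilon^{-\alpha_-+O(\gamma)}$, this proves the theorem.

Suppose there is a smaller one. After a slight perturbation, it is a $2\varepsilon$-coreset whose rows have nonzero first coordinates. Write each row as $t(\Lambda,\Lambda y,z)$, and let $\nu$ give weight $|t|^p$ to $(y,z)$. Let $\mu$ give weight one to each $(a,e_i)$.

For a linear map $B$ on $\mathbb R^j$, the distance from $(\Lambda u,z)$ to the subspace $\{(\Lambda u',Bu')\}$ equals $\|z-Bu\|$ up to a factor $\sqrt{1+\|B\|^2/\Lambda^2}$. Choose orthonormal $e',e''$ orthogonal to $\mathbb R^m$ and to every $z$ in the coreset, and let $B(1,y)=v+\ell(y)e'+\tau e''$. Since $c\ge0$, we obtain
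$$|\nu[h]+c-\mu[h]|=O(\varepsilon\mu[h])\quad\text{for}\quad h=(\|z-v\|^2+\ell(y)^2+\tau^2)^{p/2}.\tag{5.1}$$
Here $v\in\mathbb R^m$ has length at most one, $0\le\tau\le1/\varepsilon$, and $\ell(y)=\langle w,y\rangle-b$ with $\|w\|\le1$ and $|b|=O(qS)$. Taking $v=0$, $\ell=0$ and $\tau=1/\varepsilon$ gives $\nu[1]\le(1+O(\varepsilon))n$.

**A bump function.** Since $p/2$ is not an integer,
$$\sum_{l=0}^k(-1)^l\binom kl(s+l)^{p/2}=\frac1{\Gamma(-p/2)}\int_0^\infty e^{-\lambda s}(1-e^{-\lambda})^k\lambda^{-1-p/2}\,d\lambda .$$
For negative $p$ this is the Gamma integral, and it extends analytically to $p<2k$. Let $f(s)$ be this function, scaled so that $f(0)=1$.

The coefficients on the left sum to zero, so $c$ cancels whenever we form $f$ from (5.1). The integral shows that $f$ is positive and decreasing on $[0,\infty)$, and that $|f|\le1$ on the right half-plane. It also gives, for $s>0$,
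$$f(s)=O(s^{p/2-k}),\qquad|f'(s)|\le1/s,\qquad1-f(s)=\Omega(\min\{1,s\}^{\bar p/2}).$$
For the last bound with $s\le1$, integrate over $\lambda\ge1/s$ if $p<2$, and over $\lambda\in[1,2]$ if $p>2$.

**Lemma 5.1.** *Let $r(z)=\min\{1,\min_i\|z-e_i\|\}$. Then $\nu[r]=o(n/\sqrt m)$.*

*Proof.* By (5.1) with $v=e_i$, $\ell=0$ and $\tau^2=l/S^2$, the two measures agree on $f(S^2\|z-e_i\|^2)$ up to $O(\varepsilon nS^p)$.

The sum of these $m$ functions is at least one on the input. Everywhere it is at most $f(r(z)^2)+O(\varepsilon)$, because every $e_i$ except the nearest is at distance at least $1/\sqrt2$ from $z$. With the bound on $\nu[1]$, this gives
$$\nu[r^{\bar p}]=O(\nu[1-f(r^2)])=O(\varepsilon nmS^p)=O(nm^{-\bar p/2}/S).$$
Now apply Hölder's inequality. □

**Lemma 5.2.** *Let $\psi_z(\xi)=-f'(1+\|z\|^2+\xi^2)$. For every $\ell$ as in (5.1) and every $v\in\mathbb R^m$,*
$$\big|(\nu-\mu)[\psi_z(\ell(y))\langle z,v\rangle]\big|=\tilde O(\varepsilon n(qS)^p)\,\|v\|.$$

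*Proof.* Let $\|v\|=1$ and
$$\Phi(s)=(\nu-\mu)\big[f(1+\|z\|^2+\ell(y)^2-2s\langle z,v\rangle)\big].$$
Applying (5.1) with $sv$ and $\tau^2=1-s^2+l$ gives $|\Phi|=O(\varepsilon n(qS)^p)$ on $[-1,1]$. On the complex unit disc, the argument of $f$ has nonnegative real part. Hence the Taylor coefficients of $\Phi$ are $O(n)$. Apply Lemma 3.1 with $r=1$ and $R=\lceil\log_2(1/\varepsilon)\rceil$. □

**Isolating the grid points.** Let $\phi\ge0$ be a smooth, even, nonzero function supported in a short interval around zero, and let $\chi=\phi^{(k)}$. The function $\psi_{e_i}$ does not depend on $i$ and is a positive mixture of centered Gaussians. Its $k$th derivative at zero is therefore nonzero. If the interval is short enough, $\kappa=(\chi*\psi_{e_i})(0)$ is a nonzero constant.

Let $w$ have a smooth density supported in the unit ball of $\mathbb R^{j-1}$. For bounded $h$, integrating by parts $k$ times in the direction of $\Delta$ gives
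$$|\mathbb E_w(\chi*h)(\langle w,\Delta\rangle)|=O\big(\|h\|_\infty(1+\|\Delta\|)^{-k}\big).\tag{5.2}$$

Each coreset point $(y,z)$ *claims* one pair $(a,i)$, with $a$ nearest to $y$ and $e_i$ nearest to $z$. At least $n/2$ pairs are unclaimed. Put
$$v_a=\frac1{\sqrt m}\sum_{i:\ (a,i)\text{ unclaimed}}e_i,\qquad V(w,b)=\sum_{a\in\mathcal G}\chi(b-\langle w,a\rangle)\,v_a.$$
Expanding the square and using (5.2) gives $\mathbb E_w\int\|V\|^2db=O(q^{j-1})$. Since $V$ vanishes unless $|b|=O(qS)$, we have $\mathbb E_w\int\|V\|\,db=O(q^{j/2}\sqrt S)$. Define
$$H(y,z)=\mathbb E_w\!\int\psi_z(\langle w,y\rangle-b)\langle z,V(w,b)\rangle\,db=\sum_a\langle z,v_a\rangle\,\mathbb E_w(\chi*\psi_z)(\langle w,y-a\rangle).$$
Lemma 5.2 and the choice of parameters yield
$$|(\nu-\mu)[H]|=\tilde O(\varepsilon nq^{p+j/2}S^{p+1/2})=o(n/\sqrt m).\tag{5.3}$$

We have $\|\psi_z\|_\infty\le1/(1+\|z\|^2)$. So by (5.2), the terms of $H$ other than that of the nearest $a$ sum to $O(1/n)$. On the input, this gives $|\mu[H]|\ge|\kappa|n/(2\sqrt m)-O(1)$.

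A coreset point that claims $(a,i)$ satisfies $\langle z,v_a\rangle=\langle z-e_i,v_a\rangle$, and hence $|H(y,z)|=O(r(z)+1/n)$. Lemma 5.1 gives $|\nu[H]|=o(n/\sqrt m)$. This contradicts (5.3) and proves Theorem 4.1. □

## 6 A Lower Bound from Fourth Moments

For Theorem 4.2 we use only polynomial tests. The input encodes a matrix that is far from every sparse matrix.

**Lemma 6.1.** *There is $\beta>0$ such that, for all large $N$, some $G\in\{0,1\}^{N\times N}$ satisfies $\|G-M\|_{\rm nuc}>\beta N^{3/2}$ for every $M$ with at most $\beta N^2$ nonzero entries.*

*Proof.* Fix a set $\Omega$ of $\lfloor\beta N^2\rfloor$ positions. Let $\mathcal B$ consist of the 0/1 matrices that agree outside $\Omega$ with a matrix of nuclear norm at most $\beta N^{3/2}$.

Choose $G$ uniformly. Let $X$ equal $2G-1$ entrywise outside $\Omega$, and zero on $\Omega$. Then $\mathbb E\|X\|=O(\sqrt N)$ [17]. Outside $\Omega$, the Hamming distance from $G$ to any $B\in\mathcal B$ is
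$$\sum_{e\notin\Omega}G_e-\langle X,B\rangle\ \ge\ \sum_{e\notin\Omega}G_e-\beta N^{3/2}\|X\|.$$
For small $\beta$, the expected distance from $G$ to $\mathcal B$ is thus at least $N^2/4$. The bounded differences inequality gives $\Pr[G\in\mathcal B]\le e^{-N^2/8}$. A union bound over the at most $(e/\beta)^{\beta N^2}$ sets $\Omega$ finishes the proof. □

Take $N=q^2$, and write vectors as $(t,x^1,x^2,x^3,x^4,y,z)$ with $t\in\mathbb R$, $x^k\in\mathbb R^q$ and $y,z\in\mathbb R^{q^2}$. For each entry $G_{ab,cd}=1$, let $\mu$ give weight $q^{-4}$ to the unit vector
$$7^{-1/2}(1,e_a,e_b,e_c,e_d,e_a\otimes e_b,e_c\otimes e_d).$$

**Lemma 6.2.** *Let $\nu$ be a finitely supported nonnegative measure with $|(\nu-\mu)[\langle\cdot,u\rangle^4]|\le\eta$ for all unit vectors $u$. If $\eta q^3$ is below a small constant, then $\nu$ has more than $\beta q^4$ atoms.*

*Proof.* By polarization, the measures agree up to $O(\eta)$ on every product of four linear forms of norm at most one. Consider the matrix-valued function $T=(x^1\otimes x^2)(x^3\otimes x^4)^T$, for which $\mu[T]=G/(49q^4)$.

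*The matrix $\nu[T]$ is close to $\mu[T]$.* The vectors $R=ty-x^1\otimes x^2$ and $R'=tz-x^3\otimes x^4$ vanish on the input. Hence $\nu[\|R\|^2+\|R'\|^2]=O(q^2\eta)$. We have
$$T=RR'^T+ty(x^3\otimes x^4)^T+(x^1\otimes x^2)tz^T-t^2yz^T.$$
Apply $\nu-\mu$. The first term has nuclear norm $O(q^2\eta)$, because $\nu\ge0$. Each of the others has $q^2$ columns, or $q^2$ rows, of length $O(\eta)$. Thus $\|(\nu-\mu)[T]\|_{\rm nuc}=O(q^2\eta)$.

*The matrix $\nu[T]$ is close to a sparse matrix.* The polynomials
$$P_k=\sum_a(x^k_a)^2(t-x^k_a)^2,\qquad U=\sum_{k=1}^4\Big(qP_k+t^2\big(t-\textstyle\sum_ax^k_a\big)^2\Big)$$
vanish on the input, so $\nu[P_k]=O(q\eta)$ and $\nu[U]=O(q^2\eta)$.

Round each coordinate of $x^k$ to the nearer of $0$ and $t$. Let $r^k$ be the residual and $N_k$ the number of coordinates rounded to $t$. Then
$$t^2\|r^k\|^2\le4P_k,\qquad\|r^k\|^4\le qP_k,\qquad t^4(N_k-1)^2\le8U.$$
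The last inequality uses $t(N_k-1)=(\sum_ax_a^k-t)-\sum_ar_a^k$.

If $t^4\le8U$, these bounds give $\|x^k\|^4=O(U)$, and we replace $T$ by zero at a cost of $O(U)$ in nuclear norm. Otherwise $N_k=1$ and $\|r^k\|\le|t|$ for all $k$. Rounding then turns $T$ into a matrix with one nonzero entry, at a cost of $O(t^2\sum_k\sqrt{P_k})$.

Since $\nu[t^4]=O(1)$, Cauchy–Schwarz bounds the total cost by $O(q^2\eta+\sqrt{q\eta})$. So $G$ is within nuclear distance $\beta q^3$ of a matrix with at most one nonzero entry per atom. Apply Lemma 6.1. □

*Proof of Theorem 4.2.* Let the rows of $A$ be the atoms of $\mu$, padded with $q^4+j$ zero columns. Given a coreset with at most $q^4$ rows $\tilde a$, let $\nu$ give weight $q^{-4}\|\tilde a\|^p$ to $\tilde a/\|\tilde a\|$.

Choose orthonormal $e'_1,\dots,e'_j$ orthogonal to the coreset and to the original coordinates. For a unit vector $u$ in the original coordinates, query the span of $su+\sqrt{1-s^2}\,e_1'$ and $e'_2,\dots,e'_j$. This shows that
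$$\Phi(s)=(\nu-\mu)\big[(1-s^2\langle\cdot,u\rangle^2)^{p/2}\big]+cq^{-4}$$
is bounded by $\varepsilon$ in absolute value on $[-1,1]$.

At $s=0$ we get $\nu[1]\le2$, so the coefficients of $\Phi$ are $O(1)$. The coefficient of $s^4$ is $\binom{p/2}2(\nu-\mu)[\langle\cdot,u\rangle^4]$, and it is $\tilde O(\varepsilon)$ by Lemma 3.1. The binomial coefficient is nonzero because $p\ne2$. Lemma 6.2 therefore applies to the projection of $\nu$ onto the original coordinates, for some $q=\tilde\Omega(\varepsilon^{-1/3})$. □

## 7 Distances to Subspaces in Arbitrary Dimension

The upper bound needs four facts that do not depend on $d$.

**Lemma 7.1.** *Let $1\le k\le2j$. Index rows by unit vectors $x$. Index columns by symmetric matrices $B$ of rank at most $2j$ and norm at most one, with at most $k$ eigenvalues outside $[-\frac12,\frac12]$. Then for every integer $r\ge0$,*
$$\gamma_2\big((x^TBx)^r\big)=O\big((r+1)^{(k-1)/4}\big).$$

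*Proof.* Write $(x^TBx)^r=\langle x^{\otimes2r},T_B\rangle$ with $T_B$ a symmetric tensor. If $B\succeq0$, then $T_B=\mathbb E(B^{1/2}g)^{\otimes2r}/(2r-1)!!$, and so
$$\|T_B\|^2=\mathbb E\|Bg\|^{2r}/(2r-1)!!.$$
Both sides are polynomials in $B$, so the identity holds for all symmetric $B$.

By the moment generating function of a chi-square variable, $\mathbb E\|Bg\|^{2r}/(2^rr!)$ is at most the coefficient of $t^r$ in $(1-t)^{-k/2}(1-t/4)^{-j}$. This coefficient is $O((r+1)^{k/2-1})$. Finally, $2^rr!/(2r-1)!!=O(\sqrt{r+1})$. □

**Lemma 7.2.** *Index rows by finitely many vectors $a$ and columns by $j$-subspaces $L$. Suppose $\operatorname{dist}^2(a,L)\le\tau$ for all rows and columns, where $\tau\ge1$. Then $\gamma_2(\operatorname{dist}^2)=O(\tau)$ and $\gamma_2(e^{-\operatorname{dist}^2})=O(\tau^{j+1})$.*

*Proof.* Fix a column $L_0$. The seminorm $\sup_L\operatorname{dist}(\cdot,L)$ on $L_0$ is at most $2\sqrt\tau$ on each $P_{L_0}a$. By John's theorem, it is dominated by a Euclidean norm $|\cdot|$ with $|P_{L_0}a|^2=O(\tau)$.

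Put $\|x\|_*^2=|P_{L_0}x|^2+\operatorname{dist}^2(x,L_0)$. Then $\operatorname{dist}^2(x,L)\le2\|x\|_*^2$. In coordinates orthonormal for this norm, $\operatorname{dist}^2(x,L)=\|x\|_*^2-x^TBx$, where $\|B\|\le1$ and $B$ has rank at most $2j$.

Lemma 7.1 with $k=2j$ and $r=1$ gives the first claim. For the second, put $s=\|a\|_*^2=O(\tau)$ and $\hat a=a/\|a\|_*$, and expand
$$e^{-\operatorname{dist}^2(a,L)}=\sum_r\frac{e^{-s}s^r}{r!}(\hat a^TB\hat a)^r.$$
The $r$th weight is at most $\min\{1,(O(\tau)/r)^r\}$. Sum the bounds of Lemma 7.1. □

**Lemma 7.3.** *Let $X$ be a set of $n$ vectors of length at most $n^{O(1)}\zeta$, where $\zeta>0$. The $j$-subspaces can be split into $n^{O(1)}$ types so that, for each $a\in X$, the value $\operatorname{dist}(a,L)+\zeta$ varies by at most a constant factor within a type.*

*Proof.* Given $L$, put $d_a=\operatorname{dist}(a,L)+\zeta$. Among the vectors $P_La/d_a$, choose a basis of their span with maximum volume. Let $E$ be the span of the at most $j$ corresponding points.

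Every $P_La/d_a$ has coefficients in $[-1,1]$ in this basis, so $\operatorname{dist}(a,E)\le(j+1)d_a$. By the triangle inequality,
$$d_a=\Theta\big(\operatorname{dist}(a,E)+\operatorname{dist}(P_Ea,L)+\zeta\big).$$
The type records $E$ and, to precision $n^{-O(1)}$, the at most $j^2$ entries of the quadratic form $\operatorname{dist}^2(\cdot,L)$ on $E$. □

**Lemma 7.4.** *Let $j\ge2$ and $M\ge1$, and let $X$ be a set of $n$ vectors of length at most $n^{O(1)}r$. There is a family of subsets of $X$, with each point in $\tilde O(1)$ members, that has the following property. For every $j$-subspace $L$, some $\tilde O(M^{j-1})$ disjoint members lie within distance $O(r)$ of $L$ and cover all but $O(n/M)$ of the points within distance $r$ of $L$.*

*Proof.* Let $r=1$, and call a point *close* to $L$ if its distance is at most one. We build a forest. A node has a set $X'\subseteq X$, a subspace $E$, a map $y:X'\to E$ with $\|y(a)\|\le\|a\|$, and a family of subspaces $L$ that visit it. We maintain
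$$\operatorname{dist}(a-y(a),L)=O(1)\quad\text{for all }a\in X'\text{ and all visiting }L.\tag{7.1}$$

*Roots.* While some $j$-subspace $E$ is close to more than $n/M$ remaining points, remove these points and form a root with $y=P_E$. There are at most $M$ roots, and every $L$ visits all of them. Each $L$ is close to at most $n/M$ of the remaining points.

*Slabs.* At a node, classify the visiting $L$ by
$$\beta=\max\Big\{n^{-C},\ \max_{y\in E,\|y\|=1}\operatorname{dist}(y,L)\Big\},$$
rounded up to a power of two. Here $n^C$ bounds the lengths in $X$, so $\beta$ takes $O(\log n)$ values. By (7.1), the images of the points close to $L$ lie in a *slab*: they are within $O(1/\beta)$ of the hyperplane of $E$ orthogonal to a maximizing $y$.

*Nodes with $\dim E\ge3$.* Separately for each $\beta$, repeatedly remove a slab that contains more than $|X'|/M$ remaining points. Its points form a child, visited by the subspaces of class $\beta$. The new map projects $y(a)$ onto the central hyperplane of the slab, which preserves (7.1).

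A visiting $L$ enters at most $M$ children and loses at most $|X'|/M$ close points. The nodes it visits on one level have disjoint point sets. So it reaches at most $M^{j-1}$ nodes with $\dim E=2$, and loses $O(n/M)$ close points in total.

*Nodes with $\dim E=2$.* For each $\beta$, divide $E$ into the disc of radius $1/\beta$ and the annuli $2^s<\beta\|y\|\le2^{s+1}$ for $s\ge0$. Cut the $s$th annulus into $2^s$ equal sectors. The preimages of these cells are the members of our family.

A visiting $L$ uses the cells that contain the image of a close point. Its slab meets $O(1)$ sectors in each of the $O(\log n)$ nonempty annuli. Any point of a used sector is within $O(1/\beta)$ of a bounded multiple of such an image, so it is within $O(1)$ of $L$. The disc is also within $O(1)$ of $L$. Now (7.1) gives the distance bound.

Finally, a point belongs to at most one member for each sequence of values of $\beta$. □

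## 8 Small Coresets for Every Power

**Normalized queries.** A *query* is a function $F(x)=\operatorname{dist}(Wx,L)^p$, where $L$ is a $j$-subspace and
$$W=\operatorname{diag}(w_1,\dots,w_j,w_0,\dots,w_0).$$
We require that all $w_l$ are powers of two, that $w_0\le1$, and that $\operatorname{dist}(Wx,L)\le\|x\|$ for all $x$. In particular, $F$ is $O(1)$-Lipschitz on the ball of radius two.

For $K\ge1$, let $W_K=\min\{W,K\}$ entrywise and $L_K=W_KW^{-1}L$. Then
$$\operatorname{dist}(W_Kx,L_K)\le\operatorname{dist}(Wx,L)\le(1+1/K)\operatorname{dist}(W_Kx,L_K).\tag{8.1}$$
For the second inequality, take $u\in W^{-1}L$ and split $x-u=x'+x''$ into its truncated and untruncated coordinates. Then $\operatorname{dist}(Wx,L)\le\|x'\|+\|Wx''\|\le(1+1/K)\|W_K(x-u)\|$.

Call a query *bounded* if all $w_l$ lie in $[1/(4n),n]$. Given any query, truncate at a power of two $K\in[n,2n)$, raise the entries below $1/K$ to $1/K$, and halve $W$. This shows that on the ball of radius two, every query is within $O(1/n)$ of $2^p$ times a bounded query.

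For the next two lemmas, put
$$D=n^{2/(3\alpha_+)}\le\sqrt n,\qquad\mathcal E=nD^{-3/2}=n^{1-1/\alpha_+}\ge\sqrt{n/D}.$$

**Lemma 8.1.** *Let $x_1,\dots,x_n$ lie in the unit ball. The matrix $(F(x_i))$, with columns indexed by the bounded queries, is a sum $F'+F''$, where $\gamma_2(F')=\tilde O(\mathcal E/\sqrt D)$ and $F''$ has width $\tilde O(\mathcal E)$.*

*Proof.* There are $\tilde O(1)$ choices of $W$, so we may fix one. By homogeneity and row scaling, we may also assume $\|W_8x_i\|=1$.

Let $Q$ be the matrix with entries $\operatorname{dist}^2(Wx_i,L)$. In the coordinates $\hat x=W_8x$, these entries are $1-\hat x_i^TB\hat x_i$, where $B$ has rank at most $2j$. By (8.1), $B$ has $j$ eigenvalues equal to one, and the others lie in $[-\frac12,0]$. All functions of $Q$ below are entrywise. Lemma 7.1 and the exponential series give
$$\gamma_2(Q)=O(1),\qquad\gamma_2(e^{-\lambda Q})=O\big((1+\lambda)^{(j-1)/4}\big).\tag{8.2}$$
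For even $p$, the first bound and submultiplicativity finish the proof.

Otherwise let $k=\lceil p\rceil$ and use
$$Q^{p/2}=C\int_0^\infty(1-e^{-\lambda Q})^k\lambda^{-1-p/2}\,d\lambda.$$
Put $M=n$ if $j\le2p+1$, and $M=(n/D)^{1/j}$ otherwise. In the second case, the definition of $\alpha_+$ gives
$$M^{(j-1)/2-p}=\mathcal E/\sqrt D,\qquad M^{-p}\sqrt{n/M}=\mathcal E.\tag{8.3}$$

For $\lambda\le1$ we have $\gamma_2((1-e^{-\lambda Q})^k)=O(\lambda^k)$. For $\lambda\ge1$ we expand the power, and the constant term contributes $O(1)$ to $\gamma_2$. By (8.2), the range $\lambda\le M^2$ contributes $\tilde O(\mathcal E/\sqrt D)$. The range $\lambda\ge n^2$ has entries $O(1/n)$, and so has width $O(1)$. This settles the case $j\le2p+1$.

By (8.3), it remains to split $e^{-\lambda Q}$, for $M^2\le\lambda\le kn^2$, into a part with $\gamma_2=\tilde O(M^{(j-1)/2})$ and a part of width $\tilde O(\sqrt{n/M})$.

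For each dyadic range of $\lambda$, apply Lemmas 7.3 and 7.4 to the vectors $Wx_i$, with $\zeta=\Theta(\lambda^{-1/2})$ and $r=C'\zeta\sqrt{\log n}$ for a large constant $C'$. Choose a representative of each type. Every $L$ of that type uses the representative's members, and the representative's set $Z$ of $O(n/M)$ uncovered points. On these sets $\lambda Q=O(\log n)$, and elsewhere $e^{-\lambda Q}\le1/n$.

The first part consists of the entries on the used members. For each member, factor the submatrix of the columns that use it by Lemma 7.2, and take the direct sum. Rows then have length $\tilde O(1)$ and columns have length $\tilde O(M^{(j-1)/2})$.

For one type, Lemma 7.2 also factors the entries on $Z$, with row vectors $\phi_i$ of length at most one. Their inner product with $g$ is at most $\tilde O(1)\|\sum_{i\in Z}g_i\phi_i\|$ in absolute value. By (T3), the expected maximum over all types is $\tilde O(\sqrt{n/M})$. The remaining entries add $O(1)$ to the width. □

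**Lemma 8.2.** *Let $n$ be large and let $x_1,\dots,x_n$ lie in the unit ball. They can be replaced by at most $5n/6$ vectors so that $\sum\|x\|^p$ grows by at most $O(1)$, and $\sum F(x)$ changes by $\tilde O(\mathcal E)$ for every query $F$.*

*Proof.* The new vectors will have length at most two, so it suffices to treat bounded queries.

**Heads and tails.** For a subspace $H$, write $x_i=h_i+\rho_iz_i$ with $h_i\in H$, $\rho_i\ge0$, and $z_i\perp H$ a unit vector. Start with the span of the first $j$ coordinates. While some unit vector $v$ in the span of the $z_i$ satisfies $\sum_{i:\rho_i\ge1/n}\langle z_i,v\rangle^2>n/D$, add $v$ to $H$.

Each step lowers $\sum_i\ln(\rho_i^2+n^{-2})$ by at least $n/(2D)$, so finally $\dim H=\tilde O(D)$. If $\rho_i<1/n$, replace $x_i$ by $h_i$ and set $\rho_i=0$, $z_i=0$. This costs $O(1)$ in total. Now
$$\Big\|\sum_iz_iz_i^T\Big\|\le n/D.\tag{8.4}$$

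For the analysis, add coordinates so that $\dim H^\perp>j$. Every $L$ lies in $H\oplus\operatorname{range}(V)$ for some isometry $V:\mathbb R^j\to H^\perp$. A query is thus given by $V$ and a *core* $(W,\hat L)$ with $\hat L\subseteq H\oplus\mathbb R^j$. Changing $V$ yields another query. At a total cost of $O(1)$, we restrict the cores to an $n^{-2}$-net of size $\exp(\tilde O(D))$.

Put $\theta_i=V^Tz_i$. Then $F(x_i)=\varphi_i(\theta_i)$, where
$$\varphi_i(\theta)=\big(\|u_i+w_0\rho_iB\theta\|^2+w_0^2\rho_i^2(1-\|\theta\|^2)\big)^{p/2}.$$
Here $u_i$ and $B\theta$ are the projections of $(Wh_i,0)$ and $(0,\theta)$ onto $\hat L^\perp$, so $\varphi_i$ depends only on the core.

On the complex ball of radius $\frac12$, the quadratic in parentheses differs from its value at zero by at most three quarters of that value. Hence $\varphi_i$ is holomorphic and $O(1)$ there, and its second derivatives are $O(1)$ for $\|\theta\|\le\frac14$.

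Call $i$ *large* for a query if $\|\theta_i\|>\frac18$. By (8.4), $\sum_i\|\theta_i\|^2\le jn/D$, so there are $O(n/D)$ large indices.

**Fitting the gradients.** Let $b$ be the $n\times j$ matrix with rows $b_i=\nabla\varphi_i(0)$, which have length $O(1)$. Fix a unit vector $e\perp H$. Every $\theta$ in the unit ball equals $V^Te$ for some isometry $V$. Thus $(\varphi_i(\theta))_i$ lists the values of a bounded query on the points $h_i+\rho_ie$.

Apply Lemma 3.1 to $s\mapsto\varphi_i(se_l/2)$ for $l\le j$, and Lemma 8.1 to these points. We obtain an $n\times n$ matrix $\Phi$ with rows $\Phi_i$ of length at most one such that, for every core,
$$b=\Phi\Psi+E,\qquad\|\Psi\|_F=\tilde O(\mathcal E/\sqrt D),\qquad\|E\|_F=\tilde O(\mathcal E).$$

Put $N=(\Phi^T\Phi+D\,\mathrm{Id})^{-1/2}$, $Y=\Phi N$ and $\Pi=YY^T$. Then $\|Y\|\le1$, and the rows $y_i$ of $Y$ have length at most $D^{-1/2}$. Since $\|(\mathrm{Id}-\Pi)\Phi\|\le\sqrt D$, we have $\|b-\Pi b\|_F=\tilde O(\mathcal E)$.

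By (T2), there is a diagonal sign matrix $\Sigma$ with $\|Y^T\Sigma Y\|=\tilde O(D^{-1/2})$ and at least $n/3$ negative entries. Let $I$ and $J$ index its negative and positive entries. Define $\tilde b=\Pi(\mathrm{Id}+\Sigma)b$. We have
$$\|Y^T\Sigma b\|_F\le\|Y^T\Sigma Y\|\,\|b\|_F+\|b-\Pi b\|_F=\tilde O(\mathcal E).$$
With $\tilde\Psi=N^2\Phi^T\Phi\Psi+NY^TE+NY^T\Sigma b$, it follows that
$$\|b-\tilde b\|_F=\tilde O(\mathcal E),\qquad\tilde b=\Phi\tilde\Psi,\qquad\|\tilde\Psi\|_F=\tilde O(\mathcal E/\sqrt D).\tag{8.5}$$

**Choosing signs.** Let $G_i=F(x_i)-\langle\tilde b_i,\theta_i\rangle$. For signs $(s_k)_{k\in I}$, put
$$Z=\sum_{k\in I}s_ky_kz_k^T,\qquad\delta_i=-2Z^Ty_i=-2\sum_{k\in I}\Pi_{ik}s_kz_k\quad(i\in J).$$
We claim that there are signs satisfying

- (a) $|\sum_Is_k\|x_k\|^p|=O(1)$;
- (b) $\|Z\|=\tilde O(\sqrt n/D)$;
- (c) $\|\delta_i\|=\tilde O(D^{-1/2})$ and $|\langle\delta_i,z_i\rangle|=\tilde O(1/D)$ for all $i\in J$;
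- (d) $|\sum_Is_kG_k|=\tilde O(\mathcal E)$ for all queries whose core is in the net.

Apply Lemma 8.1 to the $x_i$, and let $\Lambda_i$ be the row vectors that factor $F'$. We use (T1) on the vectors $(e_k,\Lambda_k,\Phi_k\otimes z_k,\|x_k\|^p)$ for $k\in I$. The first block of their signed sum is $s$ itself. It suffices to bound each quantity by seminorms of this sum, and to estimate their expectations when the blocks are standard Gaussian.

Part (a) is the last block. Part (b) follows on the first block from (T2), because (8.4) gives $v\le\max\{1,n/D^2\}=n/D^2$.

The first bound in (c) follows from (T3) and $\sum_k\Pi_{ik}^2\le\Pi_{ii}\le1/D$. For the second, $\langle\delta_i,z_i\rangle$ is the inner product of the third block with $-2(N^2\Phi_i)\otimes z_i$, which has length at most $2/D$.

**Proof of (d).** Let $\tau=D^{-1/2}$. Given $n$ vectors $a_i$ in the unit ball, the ball splits into $\exp(\tilde O(D))$ classes on which each $\langle a_i,\cdot\rangle$ varies by at most $2\tau$. To classify $v$, start from $w=0$. While some $|\langle a_i,v-w\rangle|$ exceeds $\tau$, add $\pm\tau a_i$ to $w$ with the matching sign. Each step lowers $\|v-w\|^2$ by at least $\tau^2$, so there are at most $D$ steps. The final $w$ determines the class.

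Group the queries by their core, and by their type for the vectors $Wx_i$ with $\zeta=1/n$. Let $d_i=\operatorname{dist}(Wx_i,L_0)+1/n$ for one $L_0$ of the type. By Lemma 7.2, the matrix $\operatorname{dist}^2(Wx_i,L)/d_i^2$ has $\gamma_2=O(1)$ on this type.

Refine the groups by applying the covering above to this factorization and to each column of $V$. We obtain $\exp(\tilde O(D))$ classes. Within each, every $\theta_i$ and every $F(x_i)$ varies by $O(\tau)$. For $F(x_i)$ we use that a distance is either below $1/n$ or $\Theta(d_i)$. Mark one representative of each class with a superscript $0$.

For a representative, (8.5) shows that $\sum_Is_k(F'_k-\langle\tilde b_k,\theta_k\rangle)$ is the inner product of the two middle blocks with a vector of length $\tilde O(\mathcal E/\sqrt D)$. By (T3), the expected maximum over the representatives is $\tilde O(\mathcal E)$. The width bound handles $F''$ on the first block.

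It remains to treat $G-G^0$ within a class. Write
$$G_i=\big[\varphi_i(\theta_i)-\langle b_i,\theta_i\rangle\big]+\langle b_i-\tilde b_i,\theta_i\rangle.$$
Omit the bracket for indices that are large for the representative. For all signs, this changes $\sum s_k(G_k-G_k^0)$ by $O(\tau n/D)=O(\mathcal E)$. On the class, what remains of $G_i$ is Lipschitz in $\theta_i$ with constant
$$\ell_i=\|b_i-\tilde b_i\|+O(\|\theta_i^0\|+\tau),$$
and $\|\ell\|=\tilde O(\mathcal E)$.

Let $g_i'\in\mathbb R^j$ be independent standard Gaussians. By Sudakov–Fernique, the width of the remaining differences is
$$O\Big(\mathbb E\sup_V\sum_i\ell_i\langle g'_i,V^Tz_i\rangle\Big)=O(\|\ell\|).$$
Each difference has length $O(\tau\|\ell\|)$. By (T3), taking the maximum over all classes adds $\tilde O(\sqrt D\,\tau\|\ell\|)=\tilde O(\mathcal E)$. This proves (d).

**Moving the points.** Conditions (a)–(d) are invariant under $s\mapsto-s$, so assume that at least half of the signs are negative. For $k\in I$, discard $x_k$ if $s_k=-1$, and multiply it by $2^{1/p}$ otherwise. For $i\in J$ with $\rho_i>0$, replace $z_i$ by
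$$z_i'=\frac{z_i+\delta_i}{\|z_i+\delta_i\|}.$$
This preserves $\|x_i\|$. The bounds on the number of vectors and on $\sum\|x\|^p$ follow.

Let $\eta_i=V^T\delta_i$ and $\theta_i'=V^Tz_i'$, and regard $\eta,\theta,\theta'$ as matrices over the moved indices. By (c), $\|z_i+\delta_i\|=1+\tilde O(1/D)$. Together with (b), this gives
$$\|\eta\|_F=\tilde O(\sqrt n/D),\qquad\|\theta'-\theta-\eta\|_F=\tilde O(\sqrt n\,D^{-3/2}).$$

Consider the errors $|\varphi_i(\theta_i')-\varphi_i(\theta_i)-\langle b_i,\eta_i\rangle|$. Each of the $O(n/D)$ large indices contributes $\tilde O(D^{-1/2})$, because $F$ is Lipschitz. By Taylor's theorem and Cauchy–Schwarz, the others together contribute
$$O\big((\|\theta\|_F+\|\theta'\|_F)\|\theta'-\theta\|_F+\sqrt n\,\|\theta'-\theta-\eta\|_F\big)=\tilde O(\mathcal E).$$
Indices with $\rho_i=0$ have $b_i=0$. So up to $\tilde O(\mathcal E)$, the change of $\sum F(x)$ is
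$$\sum_{k\in I}s_kF(x_k)+\sum_{i\in J}\langle b_i,\eta_i\rangle=\sum_{k\in I}s_kG_k,$$
where we used $\tilde b_k=2\sum_{i\in J}\Pi_{ki}b_i$. Apply (d). □

**Corollary 8.1.** *Any finite set of vectors with $\sum\|x\|^p=O(1)$ can be replaced by $\tilde O(\varepsilon^{-\alpha_+})$ vectors so that $\sum F(x)$ changes by at most $\varepsilon$ for every query.*

*Proof.* Given $n$ vectors, rescale the shorter half into the unit ball, apply Lemma 8.2 to it, and undo the scaling. At most $11n/12$ vectors remain. The sum $\sum\|x\|^p$ grows by a factor $1+O(1/n)$, and the error is $\tilde O(n^{-1/\alpha_+})$.

Repeat this step. The product of the growth factors is bounded, and the sum of the errors is within a constant factor of the bound for the last step. □

*Proof of Theorem 4.3.* Assume $d>j$, since otherwise there is nothing to prove. First let the optimal cost be positive, and scale it to one. On an optimal subspace $L^*$, consider the norm
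$$|u|=\max\Big\{\|u\|,\ \big(\textstyle\sum_i|\langle a_i,u\rangle|^p\big)^{1/p}\Big\}.$$
By John's theorem, there are orthonormal coordinates with $L^*=\mathbb R^j$ and a diagonal matrix $R$, whose entries are powers of two, such that $|u|\le\|Ru\|\le2\sqrt j\,|u|$. Extend $R$ by the identity and put $x_i=R^{-1}a_i$. Taking $u=R^{-1}e_l$ for $l\le j$ shows that $\sum\|x_i\|^p=O(1)$.

Let $L$ be any $j$-subspace. A unit vector $u\perp L$ satisfies $|P_{L^*}u|\le\operatorname{cost}(A,L)^{1/p}+1$. Hence $\operatorname{dist}(Rx,L)\le\kappa\|x\|$ for all $x$, for some power of two $\kappa\ge1$ with $\kappa^p=O(\operatorname{cost}(A,L))$.

Thus $(R/\kappa,L)$ defines a query. Apply Corollary 8.1 and map the new vectors back by $R$. The error at $L$ is at most $\varepsilon\kappa^p=O(\varepsilon\operatorname{cost}(A,L))$.

If the optimal cost is zero, append the rows $\delta e_1,\dots,\delta e_d$ and let $\delta\to0$. The resulting coresets are bounded, because the average cost over all $L$ is a positive multiple of $\sum\|\tilde a_i\|^p$. The limit of a convergent subsequence is a coreset for $A$. □

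## 9 The Geometric Median

*Proof of Corollary 4.1.* For the upper bound, assume that the points are not all equal. Move an optimal center to the origin and scale the average distance to one. Apply Corollary 8.1 with $j=p=1$ to the vectors $(1,a_i)/n$.

For a center $o$, let $\kappa$ be the least power of two with $\kappa\ge1+\|o\|$. The average distance to $o$ is at least $\max\{1,\|o\|-1\}=\Omega(\kappa)$. As $\Lambda\to\infty$ through powers of two, the queries with $W=\operatorname{diag}(\Lambda,1,\dots,1)/\kappa$ and $L=\operatorname{span}(\Lambda,o)$ converge to $(t,a)\mapsto\|a-to\|/\kappa$.

Perturb the output so that $t\ne0$ for each of its vectors $(t,a)$. The points $a/t$ with weights $n|t|$ then form an $O(\varepsilon)$-coreset.

For the lower bound, use the input of Section 6 and the centers $o=su+\sqrt{1-s^2}\,e_1'$. For input and coreset points $x$,
$$\|x-o\|=\sqrt{1+\|x\|^2}\,\sqrt{1-s\langle\hat x,u\rangle},\qquad\hat x=\frac{2x}{1+\|x\|^2}.$$
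Here $\|\hat x\|\le1$, and $\hat x=x$ on the input. Replace each coreset point $x$ by $\hat x$, and multiply its weight by $q^{-4}\sqrt{(1+\|x\|^2)/2}$. The coefficient of $s^4$ in $\sqrt{1-s}$ is nonzero, so Lemmas 3.1 and 6.2 apply as in the proof of Theorem 4.2. □

## References

[1] P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. *ICML*, 2024.

[2] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12, 1998.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[5] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.

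[6] V. Cohen-Addad, D. Saulpic and C. Schwiegelshohn. Improved coresets and sublinear algorithms for power means in Euclidean spaces. *NeurIPS*, 2021.

[7] D. Feldman, M. Schmidt and C. Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering. *SODA*, 2013; *SIAM Journal on Computing*, 49, 2020.

[8] L. Huang, R. Huang, Z. Huang and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. *ICML*, 2023.

[9] Y. Li, H. Lin and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

[10] Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50, 2021.

[11] H. Lin, V. Mirrokni and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

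[12] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

[13] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.

[14] N. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *SODA*, 2007.

[15] C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. *FOCS*, 2018.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. *FOCS*, 2025.

[19] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
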